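\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{question}{Question}
\newtheorem*{simplified}{Theorem (simplified)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sW}{\mathscr{W}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\op}{{\otimes p}}
\newcommand{\mc}{m_{\rm c}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\spn}{span}

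\title{The Sampling Threshold of Tensorized Matrix Completion\\ on Arbitrary Varieties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low algebraic dimension matrix completion (LADMC) recovers a matrix with columns on an algebraic variety by low-rank completion of its $p$-fold tensorization. The number of entries per column that it needs has been established only in special cases. We characterize this number for every variety in generic coordinates. It equals the parameter count up to an additive term $O(p^4\lambda)$, where $\lambda$ is an invariant of the variety that is itself a lower bound. When the parameter count is large compared with $\lambda$, the count is correct to within one observation. This applies to unions of generic polynomial images of arbitrary varieties. On the other hand, there are smooth curves of degree $K$ that need $\Omega(K/p)$ entries per column, where $O(K^{1/p})$ had been predicted. We also show that the number of randomly sampled columns needed for a fixed variety in $\R^d$ has order $d^p\log d$. The results rest on a maximal rank theorem for generic linear projections, which needs no assumption of smoothness or irreducibility and holds in every dimension.
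\end{abstract}

\section{Introduction}

Data on a nonlinear algebraic variety can form a matrix of full rank, to which low-rank matrix completion (LRMC) does not apply. Ongie, Pimentel-Alarc\'on, Balzano, Willett and Nowak \cite{ladmc} proposed replacing each column $x\in\R^d$ by the vector $x^\op$ of its degree $p$ monomials and applying LRMC to the result. The method is called LADMC. The tensorized columns span a subspace $\sS$ whose dimension $R$ is often small.

A column with $m$ observed entries reveals $\binom{m+p-1}{p}$ monomials. Hence $m$ must be at least the \emph{counting bound}
\[
\mc=\min\Big\{m:\tbinom{m+p-1}{p}\ge R\Big\}\approx (p!\,R)^{1/p}.
\]
The appeal of tensorization comes from the belief that about $\mc$ entries are also enough \cite{vmc,fan,ladmc}. For an equidimensional variety of degree $K$ and dimension $r$, this leads to the prediction in \cite[Section 2.1]{ladmc} that $O(K^{1/p}r)$ entries suffice. Two problems remained open:
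\begin{itemize}
\item The sufficient condition in \cite{ladmc} assumes that a small set of coordinates already retains all $R$ dimensions of $\sS$. This was verified for some unions of subspaces. For a general variety, the number of coordinates required was unknown.
\item The guarantee in \cite{ladmc} uses $O(Rd^m\log d)$ columns, which is exponential in $m$. The conjectured number is $O(R(D-R))$, where $D=\binom{d+p-1}{p}$.
\end{itemize}

We solve the first problem by identifying a second obstruction and proving that, up to constants, there are no others. Elements of $\sS$ can be regarded as forms of degree $p$. Completion fails if too many of them lie in an ideal with few generators. We measure this by an integer $\lambda$, the \emph{local dimension}. For the second problem we determine the exact order of growth in $d$.

\begin{simplified}
Let the columns be drawn from any variety in generic coordinates. With fewer than $\max\{\mc,\lambda\}$ entries per column, the tensorized matrix has no unique rank $R$ completion. With $\mc+6p^4\lambda+1$ random entries per column and enough columns, the completion is unique with high probability. If $\mc\ge p(p+1)\binom{\lambda+p-1}{p-1}$, then $\mc+1$ entries suffice. For a fixed data model and a fixed number of entries per column, the number of columns needed has order $d^p\log d$.
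\end{simplified}

For fixed $p$, the threshold is therefore $\Theta(R^{1/p}+\lambda)$, uniformly over all varieties. For unions of generic polynomial images, $\lambda$ is bounded in terms of $p$ and the number of latent variables alone. The counting bound is then sharp in all cases with large $R$. For other varieties $\lambda$ dominates, and the prediction $O(K^{1/p}r)$ is false.

Section~\ref{sec:setup} describes the model. Section~\ref{sec:theory} gives necessary conditions, sufficient conditions, and their consequences for LADMC. The longer proofs are in the appendices.

\subsection{Related Work}

Degree of freedom arguments for lifted completion appear in \cite{vmc,fan}, and convergence of nonconvex algorithms is studied in \cite{goyens}. The closest identifiability results are those of \cite{ladmc}.

Geometrically, we ask whether a generic projection of a variety has \emph{maximal rank} in degree $p$. Ballico and Ellia studied this for curves and for certain surfaces \cite{be1,be2}. Their results concern all degrees in a fixed ambient space. Ours concern one degree at a time, for arbitrary varieties. For disjoint generic subspaces, maximal rank is known for projective lines \cite{hh}, for quadrics \cite{ccg}, and for at most $p$ subspaces \cite{derksen}; see \cite{hht} for recent work on regularity. The argument of \cite{nenashev,bc} gives maximal rank for generic translates when their number lies outside a critical interval. Boij and Conca \cite{boijconca} raised the corresponding question for products of generic forms, and showed that maximal rank can fail.

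For an arbitrary space of forms, Chen and Ye \cite{chenye} consider the largest $\beta$ such that the space restricts onto all degree $p$ forms in $\beta$ variables. They prove $\beta\le h<\binom{\beta+p}{p}$, where $h$ is the height of the ideal that the space generates. Theorems~\ref{thm:main} and~\ref{thm:minmax} below give the dimension of a generic restriction exactly in a wide range, and within a constant factor always.

Several of our tools have precedents. Bounding the dimension of a variety of relations is the method of Hochster and Laksov \cite{hl}, used recently in \cite{bdl}. Lemma~\ref{lem:fano} adapts an idea of Beheshti and Riedl \cite{br} to a subset of the equations of a Fano scheme. Differentiating a generic dependency goes back to Terracini, and the use of local expansions to produce ideal generators is in the spirit of \cite{schmidt,cm}. Lemma~\ref{lem:restrict} is modeled on Green's hyperplane restriction theorem \cite{green}. Lemma~\ref{lem:test} is an expansion argument of the kind used in agreement testing \cite{dk}.

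\section{Setup and Algorithm}\label{sec:setup}

Fix $p\ge2$. Write $[d]=\{1,\dots,d\}$, $M(m)=\binom{m+p-1}{p}$ and $D=M(d)$. Let $X\in\R^{d\times N}$ have columns in a set $\sV$, and let $X^\op\in\R^{D\times N}$ be its columnwise tensorization. The \emph{tensorized subspace} is $\sS=\spn\{x^\op:x\in\sV\}$.

Observing a column on a pattern $\omega\subset[d]$ reveals the $M(|\omega|)$ monomials supported on $\omega$. For a vector, matrix or subspace in the tensor domain, a subscript $\omega$ denotes restriction to these monomials. Following \cite{ladmc}, we call $\sS_\omega$ a \emph{canonical projection}.

LADMC finds a matrix of rank at most $\dim\sS$ that agrees with the revealed entries of $X^\op$. It then reads each $x$ from $x^\op$, using the observed entries to fix the sign. We say that LADMC \emph{succeeds} if $X^\op$ is the only such matrix. As in \cite{ladmc}, this is an information-theoretic notion.

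\subsection{Varieties in generic coordinates and spaces of forms}

Let $\sV_0\subset\R^n$ be a projective variety, viewed as a cone, or any other set containing a nonzero point. We take $\sV=G\sV_0$ with $G\in\R^{d\times n}$. We say that $\sV$ is in \emph{generic coordinates} if $G$ avoids a proper algebraic set that depends on $\sV_0$ and $p$. For $d=n$ this is a generic change of basis. If $\sV_0$ is a union of independent subspaces, we obtain the generic unions of subspaces of \cite{ladmc}.

Let $\sF$ be the complex span of the forms $y\mapsto(z^{\mathsf T}y)^p$ with $z\in\sV_0$, and put $R=\dim\sF$. For a form $T$ of degree $p$ on $\C^n$, let $T[v_1,\dots,v_p]$ be the symmetric multilinear form with $T[v,\dots,v]=T(v)$. We regard a monomial as a multiset $\alpha=\{i_1,\dots,i_p\}$ of indices. For $a=(a_1,\dots,a_m)\in(\C^n)^m$, write $T[a^\alpha]=T[a_{i_1},\dots,a_{i_p}]$ and define
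\[
\Phi_a:\sF\to\C^{M(m)},\qquad \Phi_a(T)=\big(T[a^\alpha]\big)_\alpha .
\]
Up to multinomial factors, $\Phi_a(T)$ lists the coefficients of $T(t_1a_1+\dots+t_ma_m)$. So $\ker\Phi_a$ consists of the forms in $\sF$ that vanish on $\spn(a)$.

Let $\rho(m)$ be the maximum rank of $\Phi_a$. It is attained for generic real $a$. Put
\[
m^*=\min\{m:\rho(m)=R\}.
\]
If $a$ consists of the rows of $G$ indexed by $\omega$, then $\Phi_a$ sends $(z^{\mathsf T}y)^p$ to $((Gz)^\op)_\omega$. Therefore, in generic coordinates,
\begin{equation}\label{eq:rho}
\dim\sS_\omega=\rho(|\omega|)\qquad\text{for every }\omega\subset[d].
\end{equation}
In statements about LADMC we assume generic coordinates and $d\ge m^*$, so that $\dim\sS=R$. The latter is automatic when $d\ge n$.

Clearly $\rho$ is nondecreasing and $\rho(m)\le\min\{M(m),R\}$. If $\rho(m)=M(m)$, then the same equality holds for every smaller $m$.

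\section{Theory}\label{sec:theory}

\subsection{Limitations of prior theory}

Theorem 1 of \cite{ladmc} identifies $\sS$ from all patterns of size $|\omega|+p$, given a pattern $\omega$ with $\dim\sS_\omega=R<M(|\omega|)$. By \eqref{eq:rho}, applying it requires an answer to the following.

\begin{question}
For which $m$ is $\rho(m)=\min\{M(m),R\}$? In particular, how far can $m^*$ exceed $\mc$?
\end{question}

Degree and dimension do not control $m^*$ in the predicted way, even for smooth curves.

\begin{example}\label{ex:curve}\upshape
Let $K=2ps$ with $s\ge1$, and let $E=\{0,2p,4p,\dots,K\}\cup\{1,K-1\}$. Let $\sV_0\subset\R^{s+3}$ be the cone over the projective closure of the curve $\zeta\mapsto(\zeta^e)_{e\in E}$. Since $E$ contains $0,1,K-1,K$, this is a smooth rational curve of degree $K$.

The space $\sF$ is spanned by the coefficients of $(\sum_e y_e\zeta^e)^p$ as a polynomial in $\zeta$. Hence $R\le pK+1$, and $\mc=O(K^{1/p})$ for fixed $p$. A sum of $p$ elements of $E$ is congruent to $p-1$ modulo $2p$ only if it consists of $p-1$ ones and a multiple of $2p$. Thus $\sF$ contains the $s+1$ forms
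\[
y_1^{p-1}y_{2pj},\qquad 0\le j\le s.
\]
For any $s$ vectors in $\C^n$, some nonzero combination of the variables $y_{2pj}$ vanishes on all of them. Therefore $m^*\ge s+1>K/(2p)$. The original matrix has rank at most $s+3$, so tensorization gains essentially nothing.
\end{example}

\subsection{Necessary conditions for unique completion}

In Example~\ref{ex:curve}, many forms share one factor. The next definition measures all effects of this kind. For a finite family $\cG$ of forms of degree at most $p$, let $\langle\cG\rangle$ be the ideal it generates, and put
\[
\cost_\ell(\cG)=\sum_{g\in\cG}\binom{\ell+p-\deg g-1}{p-\deg g}.
\]
This counts the coefficients available for writing a degree $p$ element of $\langle\cG\rangle$ when there are only $\ell$ variables. A generator of degree $p-j$ costs at most $\ell^j$.

\begin{definition}
The \emph{local dimension} $\lambda$ of $\sF$ is the least positive integer $\ell$ such that
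\[
\dim\big(\sF\cap\langle\cG\rangle\big)\le\cost_\ell(\cG)
\]
for every finite family $\cG$ of forms with degrees between $1$ and $p$.
\end{definition}

For instance, take $\cG=\{(z^{\mathsf T}y)^{p-1}\}$ at a smooth point $z\ne0$ of $\sV_0$. This shows that $\lambda$ is at least the dimension of the tangent space at $z$.

\begin{proposition}\label{prop:nec}
We have $m^*\ge\max\{\mc,\lambda\}$. If some column has fewer than $m^*$ observed entries, then LADMC does not succeed.
\end{proposition}

\begin{proof}
Suppose that $\Phi_a$ is injective, where $a$ has $m$ vectors. Then $R\le M(m)$. The substitution $y=\sum t_ia_i$ maps $\sF\cap\langle\cG\rangle$ injectively into a space of dimension at most $\cost_m(\cG)$. Hence $\lambda\le m$.

If a column is observed on $\omega$ with $|\omega|<m^*$, then some nonzero vector of $\sS$ vanishes on the revealed monomials. Adding it to that column of $X^\op$ gives a second completion of rank at most $R$.
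\end{proof}

\subsection{Sufficient conditions for maximal rank}

We use a companion invariant that is easier to bound. For a space $\sW$ of forms, let $Z(\sW)\subset\C^n$ be its common zero set.

\begin{definition}
The \emph{density} of $\sF$ is $\displaystyle\Lambda=\max_{0\ne\sW\subset\sF}\frac{\dim\sW}{\codim Z(\sW)}$, where $\sW$ ranges over linear subspaces.
\end{definition}

\begin{lemma}\label{lem:compare}
$\lambda\le\lceil\Lambda\rceil$ and $\Lambda\le\binom{\lambda+p-1}{p-1}$.
\end{lemma}

\begin{proof}
Let $\cG'$ consist of the members of $\cG$ of degree less than $p$. By Krull's theorem, the zero set of $\sF\cap\langle\cG'\rangle$ has codimension at most $|\cG'|$. So this space has dimension at most $\Lambda|\cG'|\le\cost_{\lceil\Lambda\rceil}(\cG')$. Each generator of degree $p$ adds one to the cost and at most one to the dimension. This proves the first bound.

Now let $0\ne\sW\subset\sF$ and $h=\codim Z(\sW)$. Choose a smooth point $y_0$ of a component of codimension $h$. In the ring of power series in $v=y-y_0$, the ideal of this component is generated by $h$ series $\phi_i$ with no constant term. Each $T\in\sW$ thus satisfies $T(y_0+v)=\sum_ic_i(v)\phi_i(v)$ for some series $c_i$. The degree $p$ part of the left side is $T(v)$. Hence $\sW$ lies in the ideal generated by the homogeneous parts of the $\phi_i$ of degrees $1,\dots,p$. It follows that
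\[
\dim\sW\le h\sum_{j=0}^{p-1}\binom{\lambda+j-1}{j}=h\binom{\lambda+p-1}{p-1}.\qedhere
\]
\end{proof}

Our main result is a converse to Proposition~\ref{prop:nec}. It holds for every space of forms, whether or not the space comes from a variety.

\begin{theorem}\label{thm:main}
Let $\sF$ be a space of complex forms of degree $p\ge2$, of dimension $R\ge1$. Then
\[
\rho(m)=\min\{M(m),R\}
\]
whenever one of the following holds:
\begin{itemize}
\item[(a)] $m\ge p(p+1)\Lambda$;
\item[(b)] $|m-\mc|\ge6p^4\lambda$.
\end{itemize}
Consequently
\[
\max\{\mc,\lambda\}\le m^*\le\mc+6p^4\lambda,
\]
and $m^*=\mc$ whenever $\mc\ge p(p+1)\Lambda$.
\end{theorem}

Parts (a) and (b) are proved in Appendices~\ref{app:a} and~\ref{app:b}. Part (b) describes a transition around $\mc$ of width $O(p^4\lambda)$. Below it, each canonical projection fills its ambient space and gives no equation for $\sS$. Above it, each canonical projection is injective on $\sS$.

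Ideals with few generators also determine the rank inside the transition, up to a constant factor.

\begin{theorem}\label{thm:minmax}
Let $\kappa(m)$ be the minimum of $\cost_m(\cG)$ over all families $\cG$ of forms with degrees between $0$ and $p$ such that $\sF\subset\langle\cG\rangle$. Then, for every $m\ge1$,
\[
\rho(m)\le\kappa(m)\le2(p+1)^p\rho(m).
\]
\end{theorem}

The proof is in Appendix~\ref{app:b}.

\subsection{Generic unions of polynomial images}

An upper bound on the density can be certified by Gaussian elimination.

\begin{lemma}\label{lem:initial}
Fix a monomial order. If each variable divides at most $\Delta$ of the $R$ leading monomials of $\sF$, then $\Lambda\le\Delta$.
\end{lemma}

\begin{proof}
A subspace $\sW\subset\sF$ has $\dim\sW$ leading monomials, all of which are leading monomials of $\sF$. To make them vanish, at least $\dim\sW/\Delta$ variables must be zero. They belong to the initial ideal of $\langle\sW\rangle$, and passing to an initial ideal preserves dimension. So $\codim Z(\sW)\ge\dim\sW/\Delta$.
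\end{proof}

The following model includes unions of subspaces. It also includes, after homogenization, polynomial latent variable models as in \cite{fan} and mixtures of them.

\begin{corollary}\label{cor:poly}
Let $\sY_1,\dots,\sY_K\subset\R^r$ be arbitrary nonzero projective varieties, with Hilbert functions $h_1,\dots,h_K$. Let $F_j:\R^r\to\R^d$ be homogeneous polynomial maps of degrees $q_j\ge1$ with jointly generic coefficients. Put $\sV=\bigcup_jF_j(\sY_j)$ and
\[
\bar m=p(p+1)(2p-1)^{r-1}.
\]
Then $R=\sum_jh_j(pq_j)$ and $\Lambda\le(2p-1)^{r-1}$. The equality $\rho(m)=\min\{M(m),R\}$ holds for all $m\ge\bar m$. If $R\ge M(\bar m)$, it holds for every $m$.
\end{corollary}

\begin{proof}
Map $z\in\sY_j$ to its vector of monomials $(z^\beta)_{|\beta|=q_j}$, using a separate block of coordinates for each $j$. Let $\sV_0$ be the union of the images. Then $\sV=G\sV_0$, where $G$ holds the coefficients of the $F_j$. Write
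\[
\Big(\sum_\beta y_{j,\beta}z^\beta\Big)^p=\sum_{|\gamma|=pq_j}z^\gamma\,T_{j,\gamma}(y).
\]
The monomials of $T_{j,\gamma}$ are the products $y_{j,\beta_1}\cdots y_{j,\beta_p}$ with $\sum\beta_i=\gamma$. These forms are nonzero and have disjoint supports, which gives the formula for $R$. Density does not increase on passing to a subspace, so it suffices to bound the density of the span of all $T_{j,\gamma}$.

Choose a graded monomial order in which a smaller value of $\sum_i\|\beta_i\|_2^2$ takes precedence. List the factors of $z^\gamma$ in sorted order and deal them cyclically into $p$ piles. This gives a decomposition $\gamma=\sum\beta_i$ in which each entry of each $\beta_i$ is a rounding of the corresponding entry of $\gamma/p$. It minimizes the sum of squares in each coordinate separately, so every minimizer has this property.

Hence $y_{j,\beta}$ can divide the leading monomial of $T_{j,\gamma}$ only if $\|\gamma-p\beta\|_\infty\le p-1$. Since $|\gamma|$ is fixed, there are at most $(2p-1)^{r-1}$ such $\gamma$. Now apply Lemma~\ref{lem:initial} and Theorem~\ref{thm:main}(a). If $R\ge M(\bar m)$, then $\rho(\bar m)=M(\bar m)$, and this equality passes to smaller $m$.
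\end{proof}

The bound $\bar m$ does not depend on $K$, on the degrees $q_j$, or on the varieties $\sY_j$. Two special cases are of independent interest.

First take $K=1$ and $\sY_1=\R^r$ with $r\ge2$. For fixed $r,p$, all large $q$, and every $m$, the $p$-fold products of $m$ generic forms of degree $q$ in $r$ variables span a space of dimension
\[
\min\Big\{\tbinom{m+p-1}{p},\tbinom{pq+r-1}{r-1}\Big\}.
\]
This answers the question of \cite{boijconca} in that range.

Next take $q_j=1$ and $\sY_j=\R^r$. We obtain the conjecture on Hilbert functions in \cite[Section 3.5]{ladmc} for every $r$ and $p$, once $K$ is large. Here Lemma~\ref{lem:initial} gives the better bound $\Lambda\le\binom{r+p-2}{p-1}$.

\subsection{Implications for LADMC}

\subsubsection{Sample complexity}

Suppose that the columns are drawn independently from a distribution on $\sV$. We assume that, for some $\theta\in(0,1]$,
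\begin{equation}\label{eq:theta}
\mathbb P(x^\op\notin\mathscr H)\ge\theta\qquad\text{for every proper subspace }\mathscr H\subset\sS.
\end{equation}
For example, let $\sV$ be a union of $K$ polynomial images of $\R^r$, sampled with equal weights from latent variables that have a density. Then \eqref{eq:theta} holds with $\theta=1/K$. Each column is observed on a uniformly random set of $m$ coordinates, chosen independently of everything else.

\begin{theorem}\label{thm:columns}
There is an absolute constant $C$ with the following property. If $\max\{m^*+1,p\}\le m\le d$, $0<\delta<1$, and
\[
N\ge C\,\frac{mRD}{\theta}\,\log\frac{D}{\theta\delta},
\]
then LADMC succeeds with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:c}. Combining it with Proposition~\ref{prop:nec}, Lemma~\ref{lem:compare} and Theorem~\ref{thm:main} gives our answer to Question 1 of \cite{ladmc}.

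\begin{corollary}\label{cor:threshold}
Let $d\ge\max\{m^*+1,p\}$, and let $m_{\rm L}$ be the least $m$ for which the probability that LADMC succeeds tends to one as $N\to\infty$. Then
\[
\max\{\mc,\lambda\}\le m_{\rm L}\le\mc+6p^4\lambda+1.
\]
Moreover $m_{\rm L}\in\{\mc,\mc+1\}$ whenever $\mc\ge p(p+1)\Lambda$. This holds if $\mc\ge p(p+1)\binom{\lambda+p-1}{p-1}$, and it holds in Corollary~\ref{cor:poly} if $R\ge M(\bar m)$.
\end{corollary}

\subsubsection{Tightness of bounds}\label{sec:tight}

For fixed $p$, the two sides of Corollary~\ref{cor:threshold} agree up to a constant factor for every variety. Example~\ref{ex:curve} shows that $\lambda$ can be the larger term. The lower bound is not always attained. For two independent subspaces of dimension $r$ and $p=2$, we have $\lambda=r$ and $\mc\approx\sqrt2\,r$. Yet $m^*=2r$, because their generic images in fewer dimensions intersect.

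The logarithm in Theorem~\ref{thm:columns} is necessary. Fix $\sV_0$ and $m\ge p$, and let $d\to\infty$. Put $L=\binom dp$ and $\mu=\binom mp$. If $j$ squarefree monomials have not yet been revealed, the next column reveals at most $\mu$ of them. It reveals at least one with probability at most $j\mu/L$.

For each $1\le i\le L/\mu^2$, the number $j$ must therefore pass through the interval $((i-1)\mu,i\mu]$. The time until all rows are revealed dominates a sum of independent geometric variables with success probabilities $i\mu^2/L$. This sum has mean $(1+o(1))L\mu^{-2}\log L$ and standard deviation $O(L)$. So, if $N\le\frac12L\mu^{-2}\log L$, some row of $X^\op$ is entirely missing with probability tending to one. That row can be changed while keeping the rank at most $R$.

For fixed $\sV_0$, $\theta$ and $m\ge\max\{m^*+1,p\}$, the number of columns needed is thus $\Theta(d^p\log d)$. The conjectured bound $O(R(D-R))$ has the correct power of $d$, but it misses a logarithmic factor.

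\section{Conclusion}

Two quantities govern tensorized completion on a variety in generic coordinates: the rank of the tensorized data and the local dimension. The first determines the threshold to within one observation when the second is small. Together they always determine it up to a factor that depends only on the tensor order.

Several questions remain. We prove $m^*=\mc$ when $\mc$ exceeds a multiple of $\lambda^{p-1}$, and we do not know whether a multiple of $\lambda$ suffices for $p\ge3$. We also have no efficient way to compute $\lambda$. For unions of subspaces, our bounds give only $r\le\lambda\le\binom{r+p-2}{p-1}$. Finally, Theorem~\ref{thm:columns} concerns uniqueness. It does not analyze a particular LRMC solver, and we do not claim that its dependence on $m$ and $R$ is optimal.

\appendix

\section{Proof of Theorem \ref{thm:main}(a)}\label{app:a}

For a nonzero form $T$, let $\sigma(T)$ be the codimension of $\{y\in\C^n:\nabla T(y)=0\}$. We first show that a general member of a large family in $\sF$ has large $\sigma(T)$. We then show that such a form vanishes on few subspaces.

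\begin{lemma}\label{lem:bertini}
Let $\cZ\subset\sF$ be an irreducible variety of dimension $e\ge1$. A general $T\in\cZ$ satisfies $\sigma(T)\ge e/\Lambda$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the general value of $\sigma(T)$ on $\cZ$. The set $\{(T,y)\in\cZ\times\C^n:\nabla T(y)=0\}$ has a component of dimension $e+n-\sigma$ that dominates $\cZ$. By generic smoothness, this component has a smooth dense open subset $\Sigma$ that maps submersively to the smooth locus of $\cZ$. The general fiber of $\Sigma$ has dimension $n-\sigma$.

By Euler's identity, $T(y)=0$ on $\Sigma$. Differentiating along a tangent vector $(\dot T,\dot y)$ and using $\nabla T(y)=0$ gives $\dot T(y)=0$. Here $\dot T$ can be any element of the tangent space $\sW\subset\sF$ of $\cZ$ at $T$. So the fiber over $T$ lies in $Z(\sW)$, and
\[
e=\dim\sW\le\Lambda\codim Z(\sW)\le\Lambda\sigma.\qedhere
\]
\end{proof}

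\begin{lemma}\label{lem:fano}
Let $H$ be a set of degree $p$ monomials on $[m]$ such that each index occurs in at most $\Delta$ of them. If $\sigma(T)\ge p\Delta$, then every component of
\[
\{a\in(\C^n)^m:T[a^\alpha]=0\text{ for all }\alpha\in H\}
\]
has codimension $|H|$.
\end{lemma}

\begin{proof}
Suppose that a component $A$ has smaller codimension. The differentials of the $|H|$ equations are then dependent at every point of $A$, and hence over the function field $\C(A)$. Choose an index $i$ that occurs in a monomial with nonzero coefficient in such a dependency. Keeping only the derivatives with respect to $a_i$, we obtain
\[
\sum_\beta c_\beta(a)\,T[a^\beta,\cdot\,]=0\qquad\text{on }A.
\]
The sum is over at most $\Delta$ distinct monomials $\beta$ of degree $p-1$. It is nonempty, and the $c_\beta\in\C(A)$ are nonzero.

Give the indices positive integer weights such that distinct monomials of degree $p-1$ have distinct weights. Let $\beta_0$ be the heaviest monomial in the sum, and normalize so that $c_{\beta_0}=1$. Let $S$ be the set of indices in $\beta_0$, so that $|S|\le p-1$.

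Choose $a^0\in A$ that lies on no other component and at which all $c_\beta$ are regular. Freeze $a_j=a_j^0$ for $j\notin S$. Near $a^0$, membership in $A$ imposes at most $(p-1)\Delta$ equations on the remaining vectors $a_S$. The conditions $c_\beta(a)=c_\beta(a^0)$ impose at most $\Delta-1$ more. Hence the polynomial map
\[
P(a_S)=\sum_\beta c_\beta(a^0)\,T[a^\beta,\cdot\,]
\]
has a zero set of codimension less than $p\Delta$ in $(\C^n)^S$.

Each summand is weighted homogeneous in $a_S$, and the summand for $\beta_0$ has strictly the largest weight. The initial ideal of the ideal generated by the coordinates of $P$ therefore contains the coordinates of $T[a^{\beta_0},\cdot\,]$. Passing to the initial ideal preserves dimension. So the cone $\{a_S:T[a^{\beta_0},\cdot\,]=0\}$ has codimension less than $p\Delta$.

Every component of this cone contains the origin. Its intersection with the diagonal $\{a_j=y\text{ for all }j\in S\}$ thus has codimension less than $p\Delta$ in the diagonal. That intersection is $\{y:\nabla T(y)=0\}$, which contradicts $\sigma(T)\ge p\Delta$.
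\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
If $R>M(m)$, replace $\sF$ by a subspace of dimension $M(m)$. This does not increase $\Lambda$. We may therefore assume $R\le M(m)$. Suppose that $\rho(m)<R$.

The kernels of $\Phi_a$ form a vector bundle over the open set where the rank is $\rho(m)$. Its total space is irreducible, of dimension at least $mn+1$. Let $\cZ\subset\sF$ be the closure of its image, and put $e=\dim\cZ$. Then $1\le e\le M(m)$. For general $T\in\cZ$, the fiber dimension theorem gives
\begin{equation}\label{eq:fiber}
\codim\{a:\Phi_a(T)=0\}\le e-1.
\end{equation}
This set lies in $\{a:T(a_1)=\dots=T(a_m)=0\}$, which has codimension $m$. Hence $e>m$.

Among all sets $H$ of $e$ monomials, choose one that minimizes $\sum_i\Delta_i^2$, where $\Delta_i$ is the number of members containing $i$. Suppose that $\Delta_i\ge\Delta_j+2$. Then more members contain $i$ without $j$ than contain $j$ without $i$. For one of the former, replacing every $i$ by $j$ gives a monomial outside $H$. Making this replacement lowers the sum of squares, which is impossible. So the $\Delta_i$ differ by at most one, and each is at most
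\[
\Delta=\lceil pe/m\rceil\le(p+1)e/m.
\]
By \eqref{eq:fiber}, the conclusion of Lemma~\ref{lem:fano} fails for $H$. Together with Lemma~\ref{lem:bertini}, this gives
\[
e/\Lambda\le\sigma(T)<p\Delta\le p(p+1)e/m.
\]
Thus $m<p(p+1)\Lambda$, contrary to the hypothesis.
\end{proof}

\section{Proofs of Theorems \ref{thm:main}(b) and \ref{thm:minmax}}\label{app:b}

The first lemma turns a dependency among monomials into generators for an ideal that contains the kernel. For tuples $a$ and $b$, write $(a,b)$ for their concatenation. For a set $Q$ of $p$ indices, let $b_Q$ be the monomial that uses each $b_i$ with $i\in Q$ once.

\begin{lemma}\label{lem:diff}
Fix a subspace $\sW\subset\sF$, a possibly empty tuple $a$, and integers $u\ge p$ and $\ell\ge1$. Let $b\in(\C^n)^u$ maximize the rank of $\Phi_{(a,b)}$ on $\sW$. Let $\cB$ be a set of monomials indexing a basis of the row space of this map. There are numbers $w(Q)\ge0$, indexed by the $p$-subsets $Q\subset[u]$, such that:
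\begin{itemize}
\item[(i)] the average of $w(Q)$ is at most $|\cB|\big((1+p\ell/u)^p-1\big)$;
\item[(ii)] if $b_Q\notin\cB$, then $\sW\cap\ker\Phi_{(a,b)}\subset\langle\cG\rangle$ for a family $\cG$ of forms with degrees between $1$ and $p-1$ and with $\cost_\ell(\cG)\le w(Q)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\alpha\in\cB$, let $I_\alpha$ be the set of $i$ such that $b_i$ occurs in $\alpha$. Define
\[
w(Q)=\sum_{\alpha\in\cB}\ \sum_{\emptyset\ne S\subset Q\cap I_\alpha}\ell^{|S|}.
\]
A uniformly random $Q$ contains a given set $S$ with probability at most $(p/u)^{|S|}$. Since $|I_\alpha|\le p$, this proves (i).

For $b'$ near $b$, the set $\cB$ still indexes a basis, because the rank at $b$ is maximal. So there are analytic functions $c_\alpha$ with
\[
T[b'_Q]=\sum_{\alpha\in\cB}c_\alpha(b')\,T[(a,b')^\alpha]\qquad\text{for all }T\in\sW.
\]
Put $b'_i=b_i+\varepsilon_iv$ for $i\in Q$, and leave the other vectors fixed. Write $\varepsilon_S=\prod_{i\in S}\varepsilon_i$. Comparing coefficients of $\varepsilon_Q$ gives
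\[
T(v)=\sum_{\alpha\in\cB}\sum_{S\subset Q}g_{\alpha,S}(v)\,h_{\alpha,S,T}(v).
\]
Here $g_{\alpha,S}$ is the coefficient of $\varepsilon_{Q\setminus S}$ in $c_\alpha(b')$. It is a form of degree $p-|S|$ in $v$, and it does not depend on $T$. The factor $h_{\alpha,S,T}$ is the coefficient of $\varepsilon_S$ in $T[(a,b')^\alpha]$. It vanishes unless $S\subset I_\alpha$.

If $b_Q\notin\cB$, this excludes $S=Q$. If $\Phi_{(a,b)}(T)=0$, the terms with $S=\emptyset$ vanish as well. The remaining nonzero forms $g_{\alpha,S}$ are the required family.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minmax}]
Substituting $y=\sum t_ia_i$ shows that $\rho(m)\le\kappa(m)$. For the other bound, first suppose that $m<p$ or $\rho(m)\ge\frac12\binom mp$. The family $\cG=\{1\}$ then gives
\[
\kappa(m)\le M(m)\le\tbinom{2p-1}{p}\max\big\{1,\tbinom mp\big\}\le4^p\rho(m)\le2(p+1)^p\rho(m).
\]
Otherwise apply Lemma~\ref{lem:diff} with $\sW=\sF$, $a$ empty, and $u=\ell=m$. At least half of the sets $Q$ have $b_Q\notin\cB$. One of these has $w(Q)\le2\rho(m)((p+1)^p-1)$. To the resulting family, add $\rho(m)$ forms of degree $p$ that span a complement of $\ker\Phi_b$ in $\sF$. The ideal now contains $\sF$, and the cost is at most $2(p+1)^p\rho(m)$.
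\end{proof}

Let $m_1$ be the least $m$ with $\rho(m)<M(m)$. Note that $m_1\le\mc+1$. The next lemma says that, after $m_1$ vectors, each further batch of generic vectors removes more than half of any given subspace.

\begin{lemma}\label{lem:halve}
Let $a\in(\C^n)^{m_1}$ be such that $\Phi_a$ has rank $\rho(m_1)$, and put $u=2p^2\lambda$. For every nonzero subspace $\sW\subset\sF$, a generic $b\in(\C^n)^u$ satisfies
\[
\dim\big(\sW\cap\ker\Phi_{(a,b)}\big)<\tfrac12\dim\sW.
\]
\end{lemma}

\begin{proof}
Call a monomial in $(a,b)$ \emph{anchored} if some $a_i$ occurs in it. We first show that the anchored monomials span the row space of $\Phi_{(a,b)}$.

The rank of $\Phi_{a'}$ is constant for $a'$ near $a$, and it is less than $M(m_1)$. So there are nonzero forms $f_{a'}(t)=\sum_\alpha f_{a',\alpha}t^\alpha$, depending continuously on $a'$, such that
\[
\sum_\alpha f_{a',\alpha}\,T[a'^\alpha]=0\qquad\text{for all }T\in\sF.
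\]
Choose $c\in\C^{m_1}$ with $f_a(c)\ne0$. Suppose that $T\in\sF$ vanishes on every anchored monomial. For $v\in\spn(b)$, take $a'_i=a_i+\varepsilon c_iv$. Then $T[a'^\alpha]=\varepsilon^pc^\alpha T(v)$, and the relation reads $\varepsilon^pf_{a'}(c)\,T(v)=0$. Taking $\varepsilon$ small and nonzero gives $T(v)=0$. By polarization, $T$ vanishes on all monomials in $b$ as well. This proves the claim.

Now apply Lemma~\ref{lem:diff} with $\ell=\lambda$, choosing $\cB$ among the anchored monomials. Then $b_Q\notin\cB$ for every $Q$. Also $\cB\ne\emptyset$, since $\sW\ne0$ and $b$ is generic. Choose $Q$ with $w(Q)$ at most the average. By the definition of $\lambda$,
\[
\dim\big(\sW\cap\ker\Phi_{(a,b)}\big)\le|\cB|\Big(\big(1+\tfrac1{2p}\big)^p-1\Big)<|\cB|.
\]
The left side and $|\cB|$ add up to $\dim\sW$.
\end{proof}

Iterating Lemma~\ref{lem:halve} would lose a factor of $\log R$. We avoid this by applying it once, to a subspace supplied by the next lemma.

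\begin{lemma}\label{lem:restrict}
Let $k\ge2$, $u\ge1$ and $t=(3k-2)u$. Let $\tau:\C^{t\times n}\to\sW$ be a polynomial map whose image spans $\sW$, where $\dim\sW\le u^k$. Let $\mathscr L$ be the space of $t\times n$ matrices whose last $u$ rows are zero. For generic $(g,c)\in{\rm GL}_t\times\C^{t\times n}$,
\[
\dim\spn\{\tau(g(Y+c)):Y\in\mathscr L\}\ge\tfrac12\dim\sW.
\]
\end{lemma}

\begin{proof}
Put $R'=\dim\sW$. The coordinates of $\tau$ span an $R'$-dimensional space $\sP$ of polynomials in $Y$. The affine maps $Y\mapsto g(Y+c)$ form a connected group. It acts on the Grassmannian of $R'$-dimensional spaces of polynomials of degree at most $\deg\tau$. We must show that a generic point in the orbit of $\sP$ restricts to a space of dimension at least $R'/2$ on $\mathscr L$. This condition is open, so it is enough to verify it at one point of the orbit closure.

The maps with $g$ lower triangular form a connected solvable subgroup. By Borel's fixed point theorem, this subgroup fixes a point $\sP_0$ of the orbit closure. Invariance under diagonal matrices shows that $\sP_0$ is graded by the degrees in the rows $Y_1,\dots,Y_t$. For $S\subset[t]$, let $\nu(S)$ be the total dimension of the graded pieces whose degree is positive exactly in the rows of $S$. Then $\sum_S\nu(S)=R'$, and $\nu$ has two further properties.
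\begin{enumerate}
\item If $\nu(S)>0$ and $S'\subset S$, then $\nu(S')>0$. Indeed, translation invariance makes $\sP_0$ closed under differentiation. A suitable derivative of full degree in the rows of $S\setminus S'$ is nonzero and removes these rows.
\item If $i<j$, $j\in S$ and $i\notin S$, then $\nu((S\setminus\{j\})\cup\{i\})\ge\nu(S)$. Indeed, substitute $Y_j+\varepsilon Y_i$ for $Y_j$ in a graded piece, and take the top coefficient in $\varepsilon$. This renames $Y_j$ as $Y_i$, which is an injective operation.
\end{enumerate}

Suppose that $\nu(S)>0$ and that $S$ has at least $k$ elements larger than $ku$. By the two properties, $\nu$ is then positive on every $k$-subset of $[ku+k]$. This gives $R'\ge\binom{ku+k}{k}\ge(u+1)^k$, a contradiction.

Put $\nu_j=\sum_{S\ni j}\nu(S)$. We have just shown that $\sum_{j>ku}\nu_j\le(k-1)R'$. This sum has $2(k-1)u$ terms, and they are nonincreasing by property 2. Hence the last $u$ terms add up to at most $R'/2$. The graded pieces that involve none of the last $u$ rows therefore have total dimension at least $R'/2$. They restrict injectively to $\mathscr L$.
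\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
It suffices to prove that
\begin{equation}\label{eq:window}
m^*\le m_1+6p^4\lambda-1.
\end{equation}
Indeed, $m_1\le\mc+1$ and $\mc\le m^*$. So \eqref{eq:window} shows that $m\ge\mc+6p^4\lambda$ implies $m\ge m^*$, and that $m\le\mc-6p^4\lambda$ implies $m<m_1$.

If $\mc-1\ge p(p+1)\Lambda$, apply part (a) at $\mc-1$ and at $\mc$. This gives $m_1\ge\mc=m^*$, and \eqref{eq:window} holds.

Otherwise put $u=2p^2\lambda$, $k=p^2$ and $t=(3k-2)u$. Then $t\le6p^4\lambda-1$. By Lemma~\ref{lem:compare},
\[
\mc<p(p+1)(2\lambda)^{p-1}+1\le u^p,\qquad\text{so}\qquad R\le\mc^{\,p}\le u^k.
\]
Suppose that $m^*>m_1+t$, and fix $a$ as in Lemma~\ref{lem:halve}. View $b\in\C^{t\times n}$ as the tuple of its rows. The map $\Phi_{(a,b)}$ has a nonzero kernel for every $b$. Solving over the field of rational functions in $b$ and clearing denominators, we obtain a nonzero polynomial map $\tau$ with $\tau(b)\in\ker\Phi_{(a,b)}$ for all $b$. Let $\sW\subset\sF$ be the span of its image.

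Choose $(g,c)$ generic, and let $c'$ consist of the last $u$ rows of $c$. For $Y\in\mathscr L$, the row space of $g(Y+c)$ contains the rows of $c'$. So the form $\tau(g(Y+c))$ vanishes on $\spn(a,c')$. Lemma~\ref{lem:restrict} now gives
\[
\dim\big(\sW\cap\ker\Phi_{(a,c')}\big)\ge\tfrac12\dim\sW.
\]
Since $c'$ is generic, this contradicts Lemma~\ref{lem:halve}. Thus \eqref{eq:window} holds.
\end{proof}

\section{Proof of Theorem \ref{thm:columns}}\label{app:c}

Fix a basis matrix $B\in\R^{D\times R}$ of $\sS$. By \eqref{eq:rho}, $B_\omega$ has rank $R$ whenever $|\omega|\ge m-1$. We first show that a subspace that agrees with $\sS$ on most patterns agrees with it on most rows.

\begin{lemma}\label{lem:test}
Let $\sS'\subset\R^D$ be a subspace of dimension at most $R$. Let $\eta$ be the fraction of the $m$-subsets $\omega\subset[d]$ with $\sS_\omega\not\subset\sS'_\omega$. Then $\sS'$ is the column space of a $D\times R$ matrix that differs from $B$ in at most $2m\eta D$ rows.
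\end{lemma}

\begin{proof}
We may assume $\eta<1/2$. Call $\omega$ \emph{good} if $\sS_\omega\subset\sS'_\omega$. For good $\omega$, comparing dimensions shows that $\sS'$ has a unique basis matrix $B^\omega$ with $(B^\omega)_\omega=B_\omega$. Partition the good patterns into classes according to $B^\omega$.

Suppose that two good patterns $\omega,\omega'$ share $m-1$ coordinates, and write $B^{\omega'}=B^\omega U$. Restricting to $\omega\cap\omega'$ gives $B_{\omega\cap\omega'}=B_{\omega\cap\omega'}U$, so $U=I$. The two patterns are therefore in the same class.

Consider the walk on $m$-subsets that deletes a uniform element and then adds a uniform element from outside the remaining set. It is a lazy Bernoulli--Laplace chain. For $d>m$ its spectral gap is $d/(m(d-m+1))\ge1/m$ \cite{ds}, and for $d=m$ there is only one pattern. In stationarity, a class of measure $\pi$ is thus exited in a given step with probability at least $\pi(1-\pi)/m$. Every exit lands on a pattern that is not good. If $\pi_1\ge\pi_2\ge\cdots$ are the measures of the classes, then
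\[
\eta\ge\frac1m\sum_i\pi_i(1-\pi_i)\ge\frac{(1-\eta)(1-\pi_1)}{m}.
\]
Hence $1-\pi_1\le2m\eta$.

Let $B'$ be the basis matrix of the largest class. Choose a uniform monomial, and then a uniform $m$-set $\omega$ containing its indices. This is possible since $m\ge p$, and $\omega$ is uniform by symmetry. If $B'$ and $B$ differ in the chosen row, then $\omega$ is outside the largest class. So they differ in at most $(1-\pi_1)D$ rows.
\end{proof}

We use two published bounds.
\begin{itemize}
\item Consider a semialgebraic family of events, each of probability at least $\epsilon$, that cuts out at most $\Pi$ subsets of any $2N$ points. If $N\ge8/\epsilon$, the probability that some event in the family contains none of $N$ independent samples is at most $2\Pi\,2^{-\epsilon N/2}$ \cite{behw}.
\item A list of $s$ polynomials of degree at most $q$ in $v$ variables has at most $\binom{sq+v}{v}\le(sq+1)^v$ zero patterns \cite{rbg}.
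\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:columns}]
Say that a sample $(x,\omega)$ \emph{rejects} $\sS'$ if $(x^\op)_\omega\notin\sS'_\omega$. If $\sS_\omega\not\subset\sS'_\omega$, then $\{y\in\sS:y_\omega\in\sS'_\omega\}$ is a proper subspace of $\sS$. By \eqref{eq:theta}, a random sample rejects $\sS'$ with probability at least $\theta\eta$.

By Lemma~\ref{lem:test}, every $\sS'\ne\sS$ of dimension at most $R$ is therefore spanned by a matrix $B'$ with the following property. It differs from $B$ on a set $E$ of $e\ge1$ rows, and its column space is rejected with probability at least
\[
\epsilon_e=\frac{\theta e}{2mD}.
\]

Fix $E$. These matrices $B'$ are described by $Re$ real parameters. A sample rejects exactly when appending $(x^\op)_\omega$ to $B'_\omega$ increases the rank. The two ranks are determined by the vanishing of the sums of squares of the minors of each size. These are at most $3R$ polynomials of degree at most $2R$ in the parameters. So the family of rejection events cuts out at most $(13NR^2)^{Re}$ subsets of any $2N$ samples.

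There are at most $D^e$ choices of $E$. The probability that some $\sS'\ne\sS$ escapes rejection by all $N$ samples is thus at most
\[
2\sum_{e\ge1}\Big(D\,(13NR^2)^R\,2^{-\theta N/(8mD)\cdot 2}\Big)^e .
\]
Since $m,R\le D$, a large enough absolute constant $C$ ensures that $N\ge8/\epsilon_1$ and that the quantity in parentheses is at most $\delta/4$. The bound is then at most $\delta$.

Outside this event, every completion of rank at most $R$ has column space $\sS$. Restriction to each observed pattern is injective on $\sS$, so the completion equals $X^\op$.
\end{proof}

\end{document}
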